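# The Exponential Cost of Learning Sparse Connectivity in the Low-Load Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron that keeps its memories in few synapses is cheap to operate, but it first has to find those synapses. We determine the cost of this search for a perceptron that learns $K$ random binary patterns on $N$ inputs, at fixed hit and false positive rates. The cost is the information about the patterns that is written into the neuron in the course of learning. Suppose that learning ends with $s$ non-zero synapses storing $B$ bits each, where $B$ is large and at least a fixed fraction of $\log_2(N/s)$. We prove that every learning rule, local or not, must then write at least $Ks\,2^{(1-o(1))B}$ bits. For large $K$ and sufficiently many inputs, a rule based on imbalanced plasticity of transient excitatory synapses attains this exponent. At low load $\alpha=K/N$, an efficiency of $\gamma\log_2(1/\alpha)$ bits per functional synapse, with $0<\gamma<1$, therefore costs $K^2\alpha^{-\gamma+o(1)}$ bits. In this regime efficient connectivity can only be reached through synaptic overgrowth or prolonged learning.

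## Author Summary

Developing brains build many synapses that they later remove. Could a better learning rule avoid this expense and go directly to a sparse circuit? For a model neuron that memorises random patterns with close to the fewest possible synapses (up to any fixed factor), we show that it cannot. In the limit of high efficiency, each additional bit stored per surviving synapse roughly doubles the plasticity required per pattern and surviving synapse. A simple cycle of growth and pruning pays essentially no more than this.

## Introduction

Synaptic transmission accounts for much of the brain's energy use [1], which makes the information stored per functional synapse a natural measure of memory efficiency [2]. Sacramento, Wichert and van Rossum showed that an excess of depression over potentiation raises this efficiency in an excitatory perceptron [3]. They expected still sparser solutions to exist, and left open how online learning could reach them. Such solutions have been studied with the replica method and with numerical heuristics [4–6].

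Finding the sparsest solution settles only part of the energy budget, because plasticity is itself expensive [7, 8]. Moreover, sparse cortical circuits emerge from a period of excess connectivity [9], and good sparse artificial networks are usually obtained by pruning dense ones [10]. For Hebbian learning, overgrowth followed by pruning is known to be useful [11, 12]. This does not show that it is necessary, since another rule might do without it.

Existing lower bounds do not decide the matter. Kumar, Luo and Sellke showed that the mask of a very sparse network that robustly fits noisy data must carry information about those data [13]. This concerns the end product of learning, and arguments of this type give a cost of order $K$ bits for $K$ patterns. Communication and memory bounds are known for recovering a planted sparse signal [14, 15], and for finding a linear separator of specially constructed data [16]. In a memory task, however, nothing is planted. There are typically very many solutions, and the learner may settle on whichever is cheapest to find.

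Here we determine the exponential rate at which the cost of learning grows with the final efficiency, whenever that efficiency is large and a fixed fraction of the maximum. The main result is the lower bound. It holds for any order of presentation and any amount of computation. We then show that a local rule attains it.

## Results

### The model

We use the recognition task of [3]. The patterns $x^1,\dots,x^K$ are independent and uniform on $\{-1,1\}^N$, and $X$ denotes the whole set. The neuron computes a threshold function $f(x)=\mathbf 1\{w\cdot x\ge\theta\}$ with at most $s$ non-zero weights. Fix $0<q<h\le1$. Learning *succeeds* if the neuron fires for at least $hK$ of the patterns and for at most a fraction $q$ of all $2^N$ input vectors. The task of [3] has $h=1$.

We define the efficiency, in bits per functional synapse, as

$$B=\frac{Kd}{s},\qquad d=d(h\|q)=h\log_2\frac hq+(1-h)\log_2\frac{1-h}{1-q}.\tag{1}$$

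This corresponds to testing with all lures. At given error rates, the efficiency $S$ of [3] is a constant multiple of $B$. For $h=1$ and $q=1/2$, $S\approx0.62B$.

A *learner* produces a record $\Pi$, which is a finite sequence of symbols from a finite alphabet. At each step it selects a pattern, as a function of the record so far. It then appends a symbol whose distribution depends only on that record and on the selected pattern. The final $w$ and $\theta$ are arbitrary functions of $\Pi$. The *cost* of learning is the mutual information

$$Q=I(X;\Pi).\tag{2}$$

For a plasticity rule, the record lists the changes to all variables that persist between presentations, including weights, tags and contacts. Random choices that are independent of the patterns can be recorded at no cost. The learner sees all $N$ inputs of the selected pattern, including those to which the neuron has no synapse. It may use weights of either sign, and it may consult its entire history for free. These allowances only strengthen a lower bound.

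### Sparse connectivity requires exponentially much plasticity

**Theorem 1.** *Fix $0<q<h\le1$, $c\ge1$ and $0<\varepsilon<1$. There is a $B_0$ such that, whenever $B\ge B_0$ and $N\le s\,2^{cB}$, every learner satisfies*

$$P(\text{success})\le\varepsilon+\frac{Q}{Ks\,2^{(1-\varepsilon)B}}.\tag{3}$$

*The same holds if the neuron computes an arbitrary Boolean function of a fixed number $r$ of threshold units that together use at most $s$ inputs. In that case $B_0$ also depends on $r$.*

The condition on $N$ says that $B$ is at least a fraction $1/c$ of $\log_2(N/s)$, which is the maximal efficiency to leading order. The last statement covers a fixed number of nonlinear dendritic branches.

The bound has a simple interpretation. Recording one input across all patterns costs $K$ bits, so the learner can afford about $Q/K$ inputs. Choosing $s$ of these conveys about $\log_2(Q/Ks)$ bits per synapse. The difficulty is to exclude learners that spread their effort thinly, for instance by recording sums or other functions of many inputs at once.

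To do so, we keep a list of the inputs about which the record has become informative. We show that the unlisted inputs of the final neuron can be replaced by a small random sample of them, without much changing the predicted responses at any time during learning. The neuron is then described by its positions on the list and by the sample. There are too few such descriptions for any of them to succeed. The list is in the spirit of presampling and lifting arguments [17, 18], and the sampling step adapts Maurey's empirical method [19].

### Imbalanced plasticity of transient synapses attains the bound

Consider a rule that grows the neuron in steps. In each step a fresh group of candidate synapses is plastic for one epoch, that is, one presentation of every pattern. Candidates do not yet drive the neuron. When pattern $k$ is presented, the tag $z_i$ of candidate $i$ changes by

$$\Delta z_i=\beta_k\left(x_i^k-\beta_k/2\right).\tag{4}$$

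The gain $\beta_k\ge0$ is a prescribed function of the postsynaptic potential $w\cdot x^k$. Depression exceeds potentiation, as in [3]. After the epoch, a fixed number of candidates are kept, preferentially those with large tags, and they receive a common positive weight. The others are pruned.

**Theorem 2.** *Fix $0<q<h\le1$ and $0<\varepsilon<1$. For every sufficiently large fixed $B$, the following holds for all large $K$, with $s=\lfloor Kd/B\rfloor$ and $N\ge s\,2^{(1+\varepsilon)B}$. A rule of the form (4) succeeds with probability at least $1-\varepsilon$, using non-negative weights and $O(\log\log K)$ epochs. It tries at most $s\,2^{(1+\varepsilon)B}$ candidates, each for one epoch, so that*

$$Q\le Ks\,2^{(1+\varepsilon)B}.\tag{5}$$

The threshold of this rule is positive if $q\le1/2$. The construction combines known ideas: successive selection from sparse regression codes [20], stochastic control of the potentials [21, 22], and staged correction of the remaining errors [23]. Together, the two theorems determine the cost.

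**Corollary 1.** *Fix $h$, $q$ and $\gamma>0$. Let $\alpha=K/N$ and $s=\lfloor Kd/(\gamma\log_2(1/\alpha))\rfloor$, and take $K\to\infty$ followed by $\alpha\to0$. If $\gamma<1$, the least cost of succeeding with probability at least $1/2$ is*

$$Q=K^2\alpha^{-\gamma+o(1)}.\tag{6}$$

*If $\gamma>1$, no learner succeeds with that probability.*

### Overgrowth can only be avoided by longer learning

The information bound translates into physical resources. We say that a rule acts through *discrete events* if the patterns affect its persistent state only through events specified by a presentation, an input and one of a fixed number of types. Examples are potentiation, depression, creation and removal. The size of an event may depend on all earlier events.

**Corollary 2.** *Under the assumptions of Theorem 1, with $B_0$ enlarged if necessary, suppose that a learner succeeds with probability at least $1/2$ within $pK$ presentations.*

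*(a) If its persistent state has at most $m$ bits, then $pm\ge s\,2^{(1-\varepsilon)B}$.*

*(b) If it acts through at most $E$ discrete events and $p\le2^{cB}$, then $E\ge Ks\,2^{(1-\varepsilon)B}$.*

*(c) If it acts through discrete events, at most $W\ge s$ of them per presentation, then $pW\ge s\,2^{(1-\varepsilon)B}$.*

Thus the overgrowth factor $W/s$, multiplied by the number of epochs, must be exponential in the final efficiency. No strategy for choosing where to grow new synapses escapes this.

### The optimal efficiency depends on how much a memory is used

Suppose that writing a bit costs one unit of energy, and that operating a functional synapse over the lifetime of the memory costs $\Lambda K$ units. The parameter $\Lambda$ is proportional to the number of times each pattern is recalled.

**Corollary 3.** *Fix $h$, $q$ and $0<\gamma\le1$, let $\Lambda=\alpha^{-\gamma}$, and take limits as in Corollary 1. Over all $s$ and all learners that succeed with probability at least $1/2$,*

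$$\min\,(Q+\Lambda Ks)=(1+o(1))\,\frac{K^2d\,\Lambda}{\log_2\Lambda}.\tag{7}$$

*This value is attained with $B=(1+o(1))\log_2\Lambda$.*

For $\gamma<1$ the sparsest solution is therefore not the most economical one. The best efficiency is set by the use of the memory, rather than by the number of available inputs.

## Discussion

The search for more efficient solutions proposed in [3] has two outcomes at low load. Any fixed fraction, below one, of the maximal efficiency can be reached by a local rule without exhaustive search. However, every rule that reaches it pays a cost that is exponential in the number of bits per synapse. For this task, a large amount of transient plasticity is a consequence of the goal and cannot be designed away. The same conclusion holds for the two-class perceptron with random labels and zero threshold, since multiplying each pattern by its label gives our task with $h=1$ and $q=1/2$.

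The results have several limitations. They are asymptotic in $B$, and the proof gives a very large $B_0$, so they make no numerical prediction for the few bits per synapse seen in simulations. The lower bound does not cover efficiencies that are a vanishing fraction of $\log_2(N/s)$. Patterns are dense and uncorrelated, and structured data may be cheaper to learn. Finally, identifying bits or events with metabolic energy is a modelling assumption. If tags are much cheaper to change than weights, the required plasticity can be placed in the tags, as it is in Eq (4).

The theory also does not favour overgrowth over a long period of synaptic turnover. It bounds the product of the two, and the balance between them must be set by other constraints, such as the time available for development.

## Methods

### Approximating threshold functions

We use three published facts about functions on the uniform cube.

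1. For every $\omega>0$ there is a $C_0$ such that every threshold function of at most $s$ variables agrees, outside a fraction $\omega/3$ of the cube, with one on the same variables that has integer weights with $\sum_i v_i^2\le C_0s$ [24].
2. A threshold function has noise sensitivity $O(\sqrt u)$ at noise rate $u$. Consequently its Fourier weight above degree $\ell$ is $O(\ell^{-1/2})$, uniformly in the number of variables (Peres' theorem; [25], Chapter 5).
3. A multilinear polynomial $H$ of degree at most $\ell$ satisfies $\mathbb EH^4\le9^\ell(\mathbb EH^2)^2$ (Bonami's lemma; [25], Chapter 9).

For Theorem 1 we may assume $N\ge s$. Choose constants in the following order.

- Take $\delta>0$ with $q+3\delta<h-8\delta$ and $d(h-8\delta\|q+3\delta)\ge(1-\varepsilon/4)d$.
- Put $\rho=\varepsilon/(12c)$ and $c'=(c+1)d$.
- Take $0<\omega<\delta$ with $d(\delta\|\omega)\ge c'+1$, and take $C_0$ from fact 1.
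- Take $\ell$ so that the Fourier weight in fact 2 is at most $\omega\delta^2$.

Finally put

$$\lambda=\frac{4\cdot144^\ell}{\rho^\ell\omega^2\delta^3},\qquad\eta=\frac{\omega\delta^4\rho^\ell}{8\lambda}.\tag{8}$$

None of these depends on $K$, $N$ or $s$. Implied constants may depend on them, and $B_0$ is chosen last.

Let $\mathcal G$ be the family of threshold functions with at most $s$ non-zero integer weights, $\sum_i|v_i|\le C_0s$, and an integer threshold of size at most $C_0s+1$. Since $sB=Kd$, for large $B$ we have

$$|\mathcal G|\le(eN/s)^s\,2^{O(s)}\le2^{c'K}.\tag{9}$$

**Lemma 1.** *For large $B$, the following holds with probability at least $1-2^{-K}$. Any two threshold functions on a common set of at most $s$ inputs that disagree on at most a fraction $\omega/3$ of the cube disagree on fewer than $\delta K$ patterns.*

*Proof.* Put each pattern in a group with $j-1$ fresh uniform vectors, where $j=\lceil3/\omega\rceil$. If some pair violates the claim, then by Markov's inequality, with conditional probability at least $1/2$, it disagrees on at most $K+2\omega jK/3\le\omega jK$ of all $jK$ points.

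Now condition on the groups, but not on which member of each group is the true pattern. By Sauer's lemma, the pairs produce at most $(eN/s)^s(ejK/s)^{4s}$ disagreement sets. For large $B$ this is at most $2^{c'K-1}$. The true patterns fall into a given set of at most $\omega jK$ points independently, with average probability at most $\omega$. By Chernoff's bound, $\delta K$ or more do so with probability at most $2^{-Kd(\delta\|\omega)}$. A union bound completes the proof. ∎

### The posterior during learning

Split the record into bits, say $n$ of them. The likelihood of any initial part of the record factorises over patterns. The patterns are therefore independent given that part, and each new bit changes the posterior of the selected pattern only.

To avoid jumps, we reveal each bit gradually. Start a Brownian motion at the current conditional probability that the bit is one, and stop it at $0$ or $1$. Couple it to the bit so that it ends at the true value and is otherwise independent of $X$. Change time so that this takes one unit. The posterior of the selected pattern then moves continuously along the segment between its two possible updates. After time $n$, reveal all entries of $X$ one by one in the same manner. This last phase serves only the analysis.

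Write $\mu_t^k$ for the posterior of $x^k$ at time $t$, and $\mathbb E_t$ for conditional expectation. For every function $F$, the process $\mathbb E_tF(x^k)$ is a bounded continuous martingale ending at $F(x^k)$. We call a process *attached to pattern $k$* if it is constant while other patterns are selected. These martingales are attached to $k$.

**Lemma 2.** *Let $U^1,\dots,U^K$ be non-negative continuous supermartingales, with $U^k$ attached to pattern $k$ and $U_0^k\le a$. If $0<a<b<1$, the probability that at least $bK$ of them ever reach $1$ is at most $2^{-Kd(b\|a)}$.*

*Proof.* Stop each process when it reaches $1$. For $y\ge0$, the product $\prod_k(1+yU_t^k)$ is a supermartingale, because in each unit interval only one factor moves and its index is known beforehand. Markov's inequality gives the bound $(1+ya)^K(1+y)^{-bK}$. Minimise over $y$. ∎

### Only few inputs can be studied closely

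For a distribution $\mu$ on $\{-1,1\}^N$, let $R$ be a uniformly random subset of the inputs other than $i$, and define

$$J_i(\mu)=\mathbb E_R\,\mathbb E_\mu\!\left[\big(\mathbb E_\mu[x_i\mid x_R]\big)^2\right]\in[0,1].\tag{10}$$

This measures how well input $i$ can be predicted from half of the others. It vanishes for uniform $\mu$. It is continuous and convex in $\mu$, being an average of sums of terms $(a-b)^2/(a+b)$ with $a$ and $b$ linear in $\mu$. Hence $J_i(\mu_t^k)$ is a continuous submartingale.

We *mark* the entry $(k,i)$ when $J_i(\mu_t^k)$ first reaches $\eta$. We *list* input $i$ when at least $\eta K$ of its entries have been marked, provided that this happens by time $n$. Let $\tau_i$ be the time of listing, with $\tau_i=n$ if it does not occur.

**Lemma 3.** *The expected number of listed inputs is at most $3Q/(\eta^2K)$. Moreover, for every $i$,*

$$\sum_k\sup_{t\le\tau_i}J_i(\mu_t^k)\le2\eta K.\tag{11}$$

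*Proof.* We use the entropy of a random subset of coordinates, as in [26]. Let $\varphi(u)=\mathbb E[\,|R|-H(x_R)]$, where $H$ is entropy in bits under $\mu$ and $R$ now contains each input with probability $u$. Then

$$\varphi'(u)=\sum_i\mathbb E\left[1-H(x_i\mid x_{R\setminus i})\right]$$

is non-negative and non-decreasing. Thus $\varphi'(1/2)\le2\varphi(1)=2(N-H(\mu))$. A sign with mean $y$ has entropy at most $1-y^2/(2\ln2)$, so

$$\sum_iJ_i(\mu)\le3(N-H(\mu)).$$

By conditional independence, $\sum_k\mathbb E[N-H(\mu_n^k)]=Q$. Doob's inequality now bounds the expected number of entries marked by time $n$ by $3Q/\eta$. Each listed input accounts for at least $\eta K$ of them.

For Eq (11), fewer than $\eta K$ entries of input $i$ are marked strictly before $\tau_i$, and each contributes at most $1$. By continuity, each other entry contributes at most $\eta$. ∎

### Unlisted inputs can be replaced by a sample

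Fix $g\in\mathcal G$, with support $S_g$. Let $P=\sum_A\hat P(A)x^A$ be its Fourier expansion truncated at degree $\ell$, where $x^A=\prod_{i\in A}x_i$. For $\xi\in\{0,1\}^{S_g}$, which specifies a sample of the support, put

$$\tilde x_i(t)=\begin{cases}x_i,&t\ge\tau_i,\\ \xi_ix_i/\rho,&t<\tau_i,\end{cases}\qquad m_t^k=\hat P(\emptyset)+\int_0^t\sum_xP(\tilde x(u))\,d\mu_u^k(x).\tag{12}$$

The integrand changes only at the stopping times $\tau_i$, so the integral is a finite sum of martingale increments. Thus $m^k$ is a bounded continuous martingale attached to pattern $k$.

**Lemma 4.** *For fixed $g$, the following holds with probability at least $1-3\cdot2^{-(c'+1)K}$. There is a $\xi$ with at most $3\rho s$ ones such that, for all but $7\delta K$ patterns,*

$$|m_t^k-\mathbb E_tg(x^k)|<2\delta\quad\text{for all }t.\tag{13}$$

*Proof.* Let the $\xi_i$ be independent Bernoulli variables of mean $\rho$, independent of the learning process. Then $\chi_i=\xi_i/\rho-1$ has mean zero and variance $\nu=1/\rho-1$. For non-empty $A\subseteq S_g$ define

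$$P_A=\sum_{A'\supseteq A}\hat P(A')x^{A'},\qquad a_A=\sum_{A'\supseteq A}\hat P(A')^2,\qquad\tau_A=\min_{i\in A}\tau_i.$$

All sums over $A$ below are over non-empty sets with $a_A>0$. Since $\mathbb EP^2\le1$,

$$\sum_A\nu^{|A|}a_A\le\sum_{A'}(1+\nu)^{|A'|}\hat P(A')^2\le\rho^{-\ell}.\tag{14}$$

Before $\tau_i$ we have $\tilde x_i=x_i(1+\chi_i)$. Expanding $P(\tilde x)$ in the $\chi_i$, and using $\mathbb E_0P_A=0$, gives

$$m_t^k=\mathbb E_tP(x^k)+\Delta_t^k,\qquad\Delta_t^k=\sum_A\chi^A\,\mathbb E_{t\wedge\tau_A}P_A(x^k).\tag{15}$$

Write $\|\cdot\|$ for the $L^2$ norm with respect to $\xi$ alone. Orthogonality of the $\chi^A$ gives

$$\|\Delta_t^k\|^2=\sum_A\nu^{|A|}\big(\mathbb E_{t\wedge\tau_A}P_A(x^k)\big)^2.\tag{16}$$

*Bounding one term.* Let $i=i(A)$ be the smallest element of $A$. With $R$ as in Eq (10), put

$$H_R=\sum_{A'\supseteq A,\ A'\setminus i\subseteq R}2^{|A'|-1}\hat P(A')\,x^{A'\setminus i},\qquad u_A=\mathbb E_RH_R^2.$$

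Then $P_A=x_i\,\mathbb E_RH_R$, and $H_R$ depends only on $x_R$. Conditioning on $x_R$ and applying the Cauchy–Schwarz inequality gives, for every $\mu$,

$$(\mathbb E_\mu P_A)^2\le J_i(\mu)\,\mathbb E_\mu u_A\le\lambda a_AJ_i(\mu)+\frac{\mathbb E_\mu u_A^2}{\lambda a_A}.\tag{17}$$

The second step uses $J_i\le1$ and $u\le\lambda a+u^2/(\lambda a)$. Under the uniform distribution $\mathbb EH_R^2\le4^\ell a_A$, so fact 3 and Jensen's inequality give $\mathbb E_0u_A^2\le144^\ell a_A^2$.

*Summing the terms.* Eqs (16) and (17) imply $\|\Delta_t^k\|^2\le\lambda F^k+\Gamma_t^k/\lambda$, where

$$F^k=\sum_A\nu^{|A|}a_A\sup_{t\le\tau_{i(A)}}J_{i(A)}(\mu_t^k),\qquad\Gamma_t^k=\sum_A\frac{\nu^{|A|}}{a_A}\,\mathbb E_{t\wedge\tau_A}u_A^2(x^k).$$

By Eqs (11) and (14), $\sum_kF^k\le2\eta K\rho^{-\ell}$. By Eq (8), at most $\delta K$ patterns therefore have $\lambda F^k>\omega\delta^3/4$. We discard these patterns.

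*Three exceptional sets.* Let $\zeta$ be the first time at which $\|\Delta_t^k\|^2=\omega\delta^3$. For each $\xi$, let $\bar\Delta^k$ be $\Delta^k$ stopped when $|\Delta^k|$ first reaches $\delta$. Consider the three processes

$$\frac{\mathbb E_t(g-P)^2(x^k)}{\delta^2},\qquad\frac{4\Gamma_t^k}{\lambda\omega\delta^3},\qquad\frac{\omega\delta^3-\|\Delta_{t\wedge\zeta}^k\|^2+\|\bar\Delta_{t\wedge\zeta}^k\|^2}{\delta^3}.\tag{18}$$

Each is non-negative, continuous and attached to $k$. Each starts at no more than $\omega$, by the choice of $\ell$ and by Eqs (8) and (14). The first two are martingales. The third is a supermartingale. Indeed, for each $\xi$ the quadratic variation of $\Delta^k$ minus that of $\bar\Delta^k$ is non-decreasing, so $(\Delta^k)^2-(\bar\Delta^k)^2$ is a submartingale.

By Lemma 2, except with probability $3\cdot2^{-(c'+1)K}$, each of the three processes reaches $1$ for fewer than $\delta K$ patterns. Discard those patterns as well, making at most $4\delta K$ in total.

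For a remaining pattern, the first process gives $|\mathbb E_t(g-P)(x^k)|<\delta$ at all times. The second process and the bound on $F^k$ give $\|\Delta_t^k\|^2\le\omega\delta^3/2$ at all times, so $\zeta$ never occurs. The final value of the third process then gives

$$\delta^2\,P_\xi\Big(\sup_t|\Delta_t^k|\ge\delta\Big)\le\|\bar\Delta_{\rm final}^k\|^2<\delta^3.$$

*Choosing the sample.* A random $\xi$ thus gives $\sup_t|\Delta_t^k|\ge\delta$ for at most $\delta K$ remaining patterns on average. It has at most $\rho s$ ones on average. By Markov's inequality, some $\xi$ exceeds neither bound by more than a factor of three. Eq (15) now gives Eq (13). ∎

### Proof of Theorem 1

Arrange the listed inputs in order of listing, breaking ties by index. At time $n$, append the functional inputs of the learned neuron that are not yet on the list. By Lemma 3 and Markov's inequality, the list has length at most

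$$M=s+\left\lfloor3\eta^{-2}s\,2^{(1-\varepsilon)B}\right\rfloor,$$

except with probability $Q/(Ks\,2^{(1-\varepsilon)B})$.

A *description* consists of three items:

- an integer threshold of size at most $C_0s+1$;
- an integer vector indexed by the list positions $1,\dots,M$, with at most $s$ non-zero entries;
- an integer vector indexed by the inputs $1,\dots,N$, with at most $3\rho s$ non-zero entries.

Both vectors are required to have $L_1$-norm at most $C_0s$. The base-two logarithm of the number of descriptions is at most

$$s\log_2\frac{eM}{s}+3\rho s\log_2\frac{eN}{3\rho s}+O(s)\le\left(1-\tfrac{3\varepsilon}4\right)Kd+O(s).\tag{19}$$

Each fixed description defines martingales, without reference to the learner's future output. The threshold and the non-zero entries of the first vector determine a threshold function up to a permutation of its variables. Its truncation $P$ at degree $\ell$ is symmetric in variables of equal weight. At time $t$, substitute into $P$ as follows.

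- For each filled list position of non-zero weight, substitute the input in that position for one variable of that weight.
- For each input $i$ that is not yet on the list and has a non-zero entry in the second vector, substitute $x_i/\rho$ for another variable, whose weight equals that entry.
- Set all other variables to zero.

If there are not enough variables of the required weights, use the zero polynomial. By symmetry the result is well defined. It is known at time $t$ and changes only when the list grows. Use it as the integrand in Eq (12) to define $m^k$, and let $U^k$ be $m^k+2\delta$ stopped on reaching zero.

These processes are non-negative martingales attached to their patterns, with a common starting value. Call the description *successful* if that value is at most $q+3\delta$ and at least $(h-8\delta)K$ of the $U^k$ reach $1$. By Lemma 2, Eq (19) and the choice of $\delta$,

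$$P(\text{some description is successful})\le2^{-\varepsilon Kd/2+O(s)}\le2^{-\varepsilon Kd/4}\tag{20}$$

for large $B$.

By Eq (9), the conclusions of Lemma 1 and of Lemma 4, the latter for all $g\in\mathcal G$ at once, hold except with probability $4\cdot2^{-K}$. Suppose that they hold, that the list has length at most $M$, and that learning succeeds with output $f$.

Choose $g\in\mathcal G$ from fact 1 applied to $f$, and choose $\xi$ from Lemma 4. Form the description consisting of the threshold of $g$, its weights indexed by list position, and its weights on the sampled inputs. Each $i\in S_g$ is on the list from time $\tau_i$ onwards. On this realisation, the martingales of the description therefore coincide with those of Eq (12) for $(g,\xi)$.

The starting value is $\mathbb Eg+2\delta\le q+3\delta$. For all but $8\delta K$ patterns, Eq (13) holds and $g(x^k)=f(x^k)$. For these patterns $U^k$ stays positive and ends above $f(x^k)$. The description is thus successful, and we conclude that

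$$P(\text{success})\le4\cdot2^{-K}+2^{-\varepsilon Kd/4}+\frac{Q}{Ks\,2^{(1-\varepsilon)B}}.$$

Since $K\ge B/d$, the first two terms sum to at most $\varepsilon$ when $B$ is large. This proves Eq (3).

For a function of $r$ threshold units, apply fact 1 to each unit with error $\omega/(3r)$. Noise sensitivity is at most $r$ times that of one unit, so fact 2 still holds. In Lemma 1 the exponent $4s$ becomes $4rs$, with an additional constant factor for the output function. The weight of an input is now a vector in $\mathbb Z^r$, and a description also includes the $r$ thresholds and the output function. Only the $O(s)$ terms in Eqs (9) and (19) change. ∎

### One step of growth

Put $L=(1+\varepsilon/2)B\ln2$ and $L'=L+L^{2/3}$. A step is specified by a number $n$ of new synapses, a noise level $\sigma$ and a drift function $D\ge0$. With $V_k=w\cdot x^k$ the current potential, the gain is

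$$\beta_k=\frac{D(V_k)}{\sigma\sqrt n}.$$

We try $\lceil4ne^{L'}\rceil$ fresh candidates. Their tags start at zero and follow Eq (4). Each candidate is accepted independently with probability $\min(1,e^{z_i-L'})$, and the first $n$ accepted ones receive the weight $\sigma/\sqrt n$. We call the step *admissible* if $\sum_k\beta_k^2\le2L$ and $\max_k\beta_k\le1/L$.

**Lemma 5.** *There are numbers $\epsilon_L\to0$ such that the following holds for large $L$ in an admissible step, conditionally on the past. A candidate is accepted with probability at least $e^{-L'}/2$. The inputs $(y^1,\dots,y^K)$ of an accepted candidate satisfy*

$$(1-\epsilon_L)\beta_k\le\mathbb Ey^k\le\beta_k,\qquad|\mathbb Ey^ky^l|\le\beta_k\quad(k\ne l).\tag{21}$$

*Proof.* Let $\pi$ be the product distribution with means $\tanh\beta_k$. The function $e^z$ is its density with respect to the uniform distribution, multiplied by

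$$\prod_ke^{-\beta_k^2/2}\cosh\beta_k\ge e^{-\sum_k\beta_k^4/12}\ge e^{-1/(6L)}.$$

Under $\pi$ the tag has mean at most $L$ and variance at most $2L$. By Chebyshev's inequality, $\pi(z>L'-2)=O(L^{-1/3})$. This gives the acceptance probability.

The distribution of an accepted candidate has density proportional to $\min(1,e^{L'-z})$ with respect to $\pi$. It therefore also gives probability $O(L^{-1/3})$ to the event $z>L'-2$. Under this distribution, the conditional mean of $y^k$ given the other entries lies in $[0,\tanh\beta_k]$. It equals $\tanh\beta_k$ whenever $z\le L'-2$. Both claims in Eq (21) follow. ∎

We analyse the rule with an unlimited supply of candidates, so that the accepted ones are independent and identically distributed given the past. An admissible step needs more than its allotted candidates with probability at most $e^{-n/4}$, by Chernoff's bound. All steps below have $n\ge\sqrt K$, so these events are negligible.

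In an admissible step, the increment of $V_k$ has conditional mean between $(1-\epsilon_L)D(V_k)$ and $D(V_k)$. Its centred part is sub-Gaussian with variance parameter $\sigma^2$, by Hoeffding's lemma. An inadmissible step counts as a failure. For the analysis we set the gains of such a step to zero.

### Proof of Theorem 2

Let $Z$ be standard normal, with upper tail $\bar\Phi$. We use Föllmer's drift [27] in the following form. Let $\psi$ be smooth, positive, non-decreasing and constant on each side of a bounded interval, with $\mathbb E\psi(Z)=1$. Then

$$u(t,y)=\partial_y\ln\mathbb E\psi\big(y+\sqrt{1-t}\,Z\big)$$

is non-negative, bounded and Lipschitz. A Brownian motion started at zero with drift $u$ has, at time one, density $\psi$ with respect to $Z$. Its energy $\frac12\int_0^1\mathbb Eu^2\,dt$ equals $\mathbb E\psi(Z)\ln\psi(Z)$.

*Parameters.* Take a new small $\delta>0$. Define the firing threshold $\theta$ by $\bar\Phi(\theta)=q-\delta$, and put $q'=\bar\Phi(\theta+2\delta)$. Next take $\sigma_0>0$ small, as specified below. Take $h'<1$ close to $h$, with $h'>h$ if $h<1$.

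Let $\psi$ approximate the step function that equals $(1-h')/(1-q')$ below $\theta+2\delta$ and $h'/q'$ above it. The energy is then close to $d(h'\|q')\ln2$. Consider the Euler approximation

$$Y_{t+1}=Y_t+\frac{u(t/T,Y_t)}{T}+\frac{Z_t}{\sqrt T},\qquad Y_0=0,\quad0\le t<T,$$

with independent standard normal $Z_t$. It converges in mean square as $T\to\infty$. Choosing $\delta,\sigma_0,h',\psi,T$ in this order, independently of $B$, we can ensure that

$$\frac1{2T}\sum_{t<T}\mathbb Eu(t/T,Y_t)^2+3\delta\le(1+\varepsilon/4)\,d\ln2,\tag{22}$$

and that

$$P(Y_T>\theta+\delta)>h\ \ \text{if }h<1,\qquad\mathbb E(\theta+\delta-Y_T)_+^2\le\delta\sigma_0^2/4\ \ \text{if }h=1.\tag{23}$$

*Main phase.* Start from $w=0$ and perform $T$ steps with

$$\sigma=T^{-1/2},\qquad D(V)=\frac{u(t/T,V)}T,\qquad n_t=\left\lceil\frac{K\,(\mathbb Eu(t/T,Y_t)^2+\delta)}{2LT}\right\rceil.$$

The gains are $O(K^{-1/2})$. Consider any two patterns. By Eq (21), their centred increments, divided by $\sigma$, are conditionally normalised sums of independent bounded vectors with covariance matrix $I+o(1)$, uniformly in the past. By the central limit theorem and induction over the steps, the two noise sequences converge to independent standard normal sequences.

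Chebyshev's inequality then shows that the empirical distribution of the $K$ noise sequences converges in probability to the standard normal distribution on $\mathbb R^T$. The sub-Gaussian bound extends this convergence to continuous functions of quadratic growth.

As long as the steps are admissible, each $V_k$ is within $O(\epsilon_L)$ of the Euler recursion driven by its own noise, because $u$ is bounded and Lipschitz. For large $L$ it follows by induction that, with probability tending to one,

$$\frac1K\sum_ku(t/T,V_k)^2\le\mathbb Eu(t/T,Y_t)^2+\delta$$

at every step. This makes every step admissible. If $h<1$, Eq (23) shows that at least $hK$ potentials end above $\theta$ with probability tending to one, and we stop here.

*Correction phase for $h=1$.* Perform further steps $j=0,\dots,T'-1$, where $T'=\lceil\log_2\ln K\rceil$. Put $\theta_j=\theta+\delta2^{-j}$ and use

$$\sigma_j=\sigma_04^{-j},\qquad D(V)=2(\theta_j-V)_+,\qquad n_j'=\lceil\delta K2^{-j}/L\rceil.$$

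Let $G_j=K^{-1}\sum_k(\theta_j-V_k)_+^2$, evaluated before step $j$. For large $K$, the step is admissible if

$$G_j\le\delta2^{-j-1}\sigma_j^2\qquad\text{and}\qquad\max_k(\theta_j-V_k)\le\ln K.\tag{24}$$

For $j=0$ and large $L$, both conditions hold with probability tending to one, by Eq (23) and the sub-Gaussian bound.

After an admissible step, every potential has conditional mean at least $\theta_j$, provided that $\epsilon_L\le1/2$. With $b_j=(\theta_j-\theta_{j+1})/\sigma_j=\delta2^{j-1}/\sigma_0$, we obtain

$$P(V_k<\theta_{j+1}-y\mid\text{past})\le e^{-(b_j+y/\sigma_j)^2/2},\qquad y\ge0.\tag{25}$$

Integrating gives $\mathbb E[G_{j+1}\mid\text{past}]\le2\sigma_j^2e^{-b_j^2/2}$. By Markov's inequality, the first condition in Eq (24) fails at the next step with probability at most $2^{j+7}e^{-b_j^2/2}/\delta$. We choose $\sigma_0$ so that these probabilities sum to less than $\varepsilon/2$.

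By Eq (25), the second condition fails with total probability $o(1)$. After the last step, the probability that any potential is below $\theta$ is at most $Ke^{-b_{T'-1}^2/2}=o(1)$.

*Resources and false positives.* By Eq (22), the number of functional synapses is at most

$$(K/L)(1+\varepsilon/4)\,d\ln2+T+T'\le s$$

for large $K$. The number of candidates is at most $5se^{L'}$, which is at most $s\,2^{(1+\varepsilon)B}$ for large $B$. The record needs only the $K$ inputs of each candidate and the acceptance decisions. Given those inputs, the decisions carry no further information about $X$. This proves Eq (5).

Finally, the largest weight tends to zero and $1\le\sum_iw_i^2\le1+2\sigma_0^2$. By the central limit theorem, the false positive rate is $\bar\Phi(\theta/\|w\|_2)+o(1)$. This is below $q$ if $\sigma_0$ is small enough. ∎

### Proofs of the corollaries

In Corollary 1, $B$ tends to $\gamma\log_2(1/\alpha)$ as $K\to\infty$, and $N/s=B/(d\alpha)$. For small $\alpha$, Theorem 1 applies with $c=\max(1,2/\gamma)$ and gives $Q\ge K^2\alpha^{-\gamma+o(1)}$. If $\gamma>1$, this contradicts $Q\le KN=K^2/\alpha$. If $\gamma<1$, Theorem 2 applies for all small $\varepsilon$ and gives the matching upper bound.

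For Corollary 2, apply Theorem 1 with $\varepsilon/4$ in place of $\varepsilon$. In part (a), the sequence of states is a record with $Q\le pKm$. In part (b), there are $O(pKN)$ possible events. If at most $E_0=Ks\,2^{(1-\varepsilon)B}$ of them occur, counting the possible sets of events gives $Q\le E_0(2cB+O(1))$. For large $B$ this is too small for Eq (3) to allow success with probability $1/2$. Part (c) is immediate if $p>2^{cB}$, and otherwise follows from (b) with $E=pKW$.

For Corollary 3, fix a small $\varepsilon>0$ and let $s'=\lfloor Kd/((1+\varepsilon)\log_2\Lambda)\rfloor$. If $s>s'$, the operating cost alone exceeds $\Lambda Ks'$. If $s\le s'$, apply Theorem 1 with the budget $s'$, with $c=2/\gamma$, and with a sufficiently small error parameter. For small $\alpha$ it gives $Q\ge\Lambda Ks'$.

Conversely, Theorem 2 applies with $B=(\log_2\Lambda)/(1+2\varepsilon)$, because $N/s\ge B/(d\alpha)\ge\Lambda$. It gives $Q=o(\Lambda Ks)$. Letting $\varepsilon\to0$ proves Eq (7). ∎
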